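# Randomly Initialized SGD Is Nearly Optimal for Online Pauli Tomography of Arbitrary Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online quantum state tomography (QST) can be carried out by stochastic gradient descent (SGD) on a factor $U$ of the estimate $UU^\dagger$, with one uniformly random Pauli observable per step. The known guarantee for this update is local. It needs a warm start and many shots per observable, and its cost grows with the condition number. We prove that the same update converges globally when it starts from a Gaussian matrix and uses a geometrically decreasing step size.

Suppose that a $d$-dimensional state has at most $r$ eigenvalues above $\epsilon$, which holds for every state with some $r\le1/\epsilon$. Let $U$ have $\Theta(r+\log(1/\delta))$ columns. With probability $1-\delta$, the last iterate has operator-norm error $O(\epsilon)$ once it has used $\widetilde O(d/\epsilon)$ observables and $\widetilde O(d^2/\epsilon^2)$ copies. No eigengap is assumed, and a single shot per observable is allowed. Over the class of all states and for $1/d\le\epsilon\le1/5$, both counts are optimal for this measurement model up to logarithmic factors. For rank-$r$ states with condition number at most $\kappa$, trace-norm error $\epsilon_*$ takes $\widetilde O(\min\{\kappa,1/\epsilon_*\}\,rd)$ observables and $\widetilde O(r^2d^2/\epsilon_*^2)$ copies.

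## 1 Introduction

### 1.1 Background

In QST one estimates an $n$-qubit density matrix $\rho\in\mathbb C^{d\times d}$, $d=2^n$, by measuring copies of it. Two-outcome Pauli measurements are among the easiest to implement. With them, compressed sensing recovers a rank-$r$ state to trace-norm error $\epsilon_*$ from $\widetilde O(rd)$ observables and $\widetilde O(r^2d^2/\epsilon_*^2)$ copies [2, 3, 4]. This copy count is nearly optimal for nonadaptive two-outcome measurements [5]. Offline estimators with nearly optimal rates in the other Schatten norms are also known [6].

Non-convex methods reduce the classical cost by storing only a thin factor of the estimate [7, 8, 9]. Their guarantees begin with a spectral initializer built from $\widetilde O(\kappa^2r^2d)$ observables, where $\kappa=\lambda_1/\lambda_r$ is the condition number of $\rho$.

Cai, Jiao, Li, Lu, Yang and You [1] analyzed an online method, in which each observable is used for one gradient step and then discarded. They prove geometric convergence to a noise floor under two conditions:

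- the initial Frobenius error is at most $\lambda_r/3$;
- each observable is measured $\Omega(\epsilon^{-2}d\log d)$ times, where $\epsilon$ is the target Frobenius error.

Their starting point comes from a separate streaming power method for pure states, and from the offline spectral method for higher rank. In their rank-one experiments, SGD also converges from a random factor. This raises the question of whether SGD alone is a complete and statistically efficient tomography algorithm.

Related results on matrix sensing do not settle this question.

- Full-batch gradient descent from a small random start has guarantees with $\widetilde O(r^2d\operatorname{poly}(\kappa))$ Gaussian measurements [10, 11]. The bounds of [12, 13] are linear in $r$ but use spectral initialization.
- Wind [14] obtains linear dependence on $r$ from a small random start. Each of his steps uses a fresh batch of $\widetilde O(\kappa^4rd)$ Gaussian measurements.
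- Ben Arous, Erdogdu, Vural and Wu [15] analyze online SGD on the Stiefel manifold for quadratic networks with Gaussian inputs and power-law spectra.
- Global convergence, including gap-free convergence, is known for Oja's algorithm and its relatives [16, 17, 18, 19]. There the iterate is multiplied by independent random matrices, whereas the SGD multipliers depend on the iterate.

### 1.2 Main Results

We answer the question affirmatively for the update rule of [1, Algorithm 1]. Only the starting point, the step sizes and the number of columns are chosen differently. Let $T$ be the number of observables and $L$ the number of shots for each, so that $LT$ copies are used. The notation $\widetilde O$, $\widetilde\Theta$ hides polylogarithmic factors.

**Theorem 1 (Informal).** *Let $\rho$ have at most $r$ eigenvalues larger than $\epsilon$. Run Algorithm 1 below with $p=\Theta(r+\log(1/\delta))$ columns and a suitable initial step size. Each of the following holds with probability at least $1-\delta$.*

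- *If $T\ge\widetilde\Theta(d/\epsilon)$ and $LT\ge\widetilde\Theta(d^2/\epsilon^2)$, then $\|U_TU_T^\dagger-\rho\|=O(\epsilon)$.*
- *Suppose also that $\rho$ has rank at most $r$, that its nonzero eigenvalues are at least $\mu\ge\epsilon$, and that the initial factor is polynomially small. Then the condition on $T$ can be weakened to $T\ge\widetilde\Theta(d/\mu)$.*

*The algorithm stores $O(pd)$ numbers and performs $O(pd)$ operations per round.*

The first part covers every density matrix, since fewer than $1/\epsilon$ eigenvalues can exceed $\epsilon$. Proposition 1 gives matching lower bounds on $T$ and $LT$. Table 1 shows the consequences for low-rank states.

| Method | Start | Online | Observables | Copies |
|---|---|---|---|---|
| Convex programming [2, 3, 4] | none | no | $rd$ | $r^2d^2/\epsilon_*^2$ |
| Riemannian gradient descent [8] | spectral | no | $\kappa^2r^2d$ | $r^2d^2/\epsilon_*^2$ |
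| SGD, as analyzed in [1] | spectral | after the start | $\kappa^2r^2d$ | $\kappa^2r^2d^2/\epsilon_*^2$ |
| SGD, Corollary 1 | random | yes | $\min\{\kappa,1/\epsilon_*\}\,rd$ | $r^2d^2/\epsilon_*^2$ |

*Table 1. Cost of trace-norm error $\epsilon_*$ at rank $r$, up to logarithmic factors. The first three rows follow the comparison in [1].*

Our results have the following limits.

- They concern one observable per round, and not mini-batches.
- The logarithmic factors are not optimized and are larger than those in the local rate of [1].
- With exactly $r$ columns, our bounds lose a factor $O(r^2/\delta)$.
- For ill-conditioned states at high accuracy, compressed sensing still needs fewer observables.

### 1.3 Overview of the algorithm and its analysis

**Algorithm 1** (SGD from a random start). *Input:* $T$, $L$, width $p$, step size $\eta$, scale $\alpha\in(0,1]$.

1. Set $U_0=\sqrt{\alpha/(dp)}\,G$, where $G\in\mathbb C^{d\times p}$ has independent standard complex Gaussian entries.
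2. For $t=0,\dots,T-1$, draw a uniformly random Pauli observable $A_t$ and let $y_t$ be the mean of $L$ outcomes of measuring it. With $\eta_t=\eta\,T^{-t/T}$, set
$$U_{t+1}=U_t-\eta_t\big[\operatorname{Tr}(A_tU_tU_t^\dagger)-y_t\big]A_tU_t .$$
3. Output $U_TU_T^\dagger$.

**Road map of the analysis.** The update has the form $U_{t+1}=(I+\theta_tA_t)U_t$ for a scalar $\theta_t$. To first order, $X_t=U_tU_t^\dagger$ follows on average the Riccati flow
$$\dot X=\rho X+X\rho-2X^2. \tag{1}$$
We control the whole run through the sum $\sum_t\theta_t^2$. While this sum is polylogarithmically small, we prove two facts.

1. An eigenvector with eigenvalue $\lambda\ge2\lambda_{r+1}$ enters the estimate within flow time $\widetilde O(1/\lambda)$ (Lemma 3).
2. Once the eigenvalues above $1/s$ have entered, a perturbation $U\mapsto(I+\theta A)U$ changes the flow $s$ time units later by $\widetilde O(|\theta|/s)$ in operator norm (Lemma 5). This rate does not depend on the spectrum.

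The second fact bounds the prediction errors, which in turn show that $\sum_t\theta_t^2$ stays small. With geometric step sizes, the remaining flow time is roughly proportional to the current step. Every observation therefore has weight $\widetilde O(d/T)$ in the last iterate, as it would in an empirical average.

**Key ingredients and their sources.** The closed form of (1) is classical [20] and is also central to [15]. We compare SGD with the flow by a discrete Alekseev–Gröbner formula [21]. In Lemma 3, we normalize a basis against the leading eigenvectors and test it against products of logarithmic length. Both devices are adapted from the analyses of Oja's algorithm by Allen-Zhu and Li [17] and by Huang, Niles-Weed and Ward [18].

The new steps are identity (12), which removes the nonlinear drift from the column space, the sensitivity bounds of Lemma 5, and the argument that bounds $\sum_t\theta_t^2$.

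## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The letters $c,C$ denote positive absolute constants.

The eigenvalues of $\rho$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_{d+1}=0$. Fix an orthonormal eigenbasis and let $V_k\in\mathbb C^{d\times k}$ contain its first $k$ vectors. Put $\Pi_k=V_kV_k^\dagger$, $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $V=V_r$.

**Measurements.** Let $\mathbb W$ be the set of $d^2$ Pauli observables. For $A$ uniform in $\mathbb W$ and Hermitian $M$,
$$\mathbb E[\operatorname{Tr}(AM)A]=M/d,\qquad \mathbb E[\operatorname{Tr}(AM)^2]=\|M\|_F^2/d. \tag{2}$$
We have $y_t=\operatorname{Tr}(A_t\rho)+z_t\in[-1,1]$. Given $A_t$ and the past, $z_t$ is centered, has variance at most $1/L$, and satisfies $\mathbb P(|z_t|>x)\le2e^{-Lx^2/2}$. We allow $L=\infty$, meaning $z_t=0$.

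The $\sigma$-algebra $\mathcal F_t$ is generated by $U_0$ and the rounds before $t$. We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$.

**Gaussian matrices.** With probability at least $1-2e^{-x^2}$, the singular values of a $k\times p$ standard complex Gaussian matrix are within $C(\sqrt k+x)$ of $\sqrt p$ [22].

Given $r\le p$ and $\delta$, let $\chi\ge1$ be such that an $r\times p$ Gaussian matrix has smallest singular value at least $\sqrt p/\chi$ with probability at least $1-\delta/2$.

- If $p\ge C(r+\log(2/\delta))$, one may take $\chi=2$.
- If $p=r$, one may take $\chi=r\sqrt{2/\delta}$, because $r\sigma_{\min}^2$ is then exponential with mean one [23].

**The flow.** For $s>0$ define
$$S_s=\frac{\rho}{e^{2s\rho}-I},\qquad J_s=e^{s\rho}S_s=\frac{\rho}{2\sinh(s\rho)}.$$
Both equal $1/(2s)$ on the kernel of $\rho$, and both have norm at most $1/(2s)$. The solution of (1) started at $X=UU^\dagger$ is
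$$\Phi_s(X)=e^{s\rho}U\big(I+U^\dagger S_s^{-1}U\big)^{-1}U^\dagger e^{s\rho},\qquad \Phi_0(X)=X. \tag{3}$$
For invertible $X$ this holds because the inverse of a solution satisfies the linear equation $\dot Y=2I-\rho Y-Y\rho$. The general case follows by continuity.

Let $R=(X+S_s)^{-1}$. The Woodbury identity and $e^{2s\rho}S_s=\rho+S_s$ give
$$\Phi_s(X)-\rho=S_s-J_sRJ_s=e^{-s\rho}(X-\rho)RJ_s. \tag{4}$$

## 3 Global Convergence of SGD for Online QST

Fix $1\le r\le d$, $p\ge r$, $\alpha,\delta\in(0,1]$ and $0<\epsilon\le\mu\le1$. Let $\chi$ be as in Section 2 and put $\ell=\log\big(8dpT/(\alpha\delta)\big)$. For absolute constants $C_1$ and $C_\star$ chosen in the proof, we assume
$$T\ge\ell^{C_\star}\chi^2\,\frac d\mu,\qquad LT\ge\ell^{C_\star}\chi^2\,\frac{d^2}{\epsilon^2},\qquad \eta=\frac{C_1\ell^3d}{\mu T}. \tag{5}$$

### 3.1 Arbitrary states

**Theorem 2.** *Assume (5) with $\mu=\epsilon$, and let $\lambda_{r+1}\le\epsilon$. With probability at least $1-\delta$, Algorithm 1 satisfies*
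$$\|U_TU_T^\dagger-\rho\|\le C\epsilon .$$

The proof is in Section 4.3. The choice $r=\min\{d,\lfloor1/\epsilon\rfloor\}$ works for every state. The start need not be small: $\alpha=1$, which gives $\mathbb E\operatorname{Tr}(U_0U_0^\dagger)=1$, is allowed.

### 3.2 Low-rank states

For a state of low rank, the number of observables need not grow polynomially with $1/\epsilon$.

**Theorem 3.** *Assume (5) and $\alpha\le\epsilon/(d^3T)$. Let $\rho$ have rank at most $r$, with all nonzero eigenvalues at least $\mu$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|U_TU_T^\dagger-\rho\|\le\epsilon .$$

The proof is in Section 4.4.

**Corollary 1.** *Let $\rho$ have rank at most $r$, let $\epsilon_*\in(0,1]$, and let $p=\lceil C(r+\log(2/\delta))\rceil$. With suitable parameters, Algorithm 1 reaches trace-norm error $\epsilon_*$ with probability at least $1-\delta$ from $\widetilde O(rd/\epsilon_*)$ observables and $\widetilde O(r^2d^2/\epsilon_*^2)$ copies. If a bound $\kappa\le1/\epsilon_*$ on the condition number is known, $\widetilde O(\kappa rd)$ observables and the same number of copies suffice.*

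*Proof.* The error matrix has rank at most $2p$. Apply Theorem 2 with $\epsilon=c\epsilon_*/p$. For the last claim, apply Theorem 3 with this $\epsilon$ and $\mu=1/(\kappa r)$. ∎

### 3.3 Lower bounds

**Proposition 1.** *Let $d\ge C$ and $1/d\le\epsilon\le1/5$. Suppose that an estimator using $T$ independent uniform Pauli observables, with $L$ shots each, has operator-norm error at most $\epsilon$ with probability at least $2/3$ for every state. Then $T\ge d/(12\epsilon)$ and $LT\ge cd^2/\epsilon^2$.*

The proof, in Section 4.5, uses standard arguments. The first bound follows the stabilizer-state argument of Gross [24].

## 4 Proofs

Sections 4.1–4.3 apply under the hypotheses of either theorem. In both cases $\lambda_{r+1}\le\mu$ and $\epsilon\ge e^{-\ell}$. For Theorem 3 we replace $r$ by the rank of $\rho$, which keeps the choice of $\chi$ valid.

### 4.1 Conventions and a martingale inequality

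We write $a\lesssim b$ for $a\le\ell^Cb$. Since $\ell>2$, this absorbs constant factors. No constant depends on $C_\star$, which is chosen last. Put
$$\zeta=\ell^{-C_\star/4},\qquad \nu^2=\frac{\zeta^4\epsilon^2T}{\chi^2d^2}.$$
Taking $C_\star$ large makes any quantity that is $\lesssim\zeta$ smaller than a prescribed power of $1/\ell$. By (5),
$$\nu^2\ge\max\{1/L,\ \epsilon^2/d\},\qquad \eta+\eta^2T\nu^2\lesssim\zeta^4/\chi^2. \tag{6}$$

Define
$$X_t=U_tU_t^\dagger,\quad \Delta_t=X_t-\rho,\quad h_t=\eta_t/d,\quad \tau_t=\sum_{u<t}h_u,$$
$$\theta_t=\eta_t\big(y_t-\operatorname{Tr}(A_tX_t)\big),\quad v_t=\eta_t^2\big(\|\Delta_t\|_F^2/d+\nu^2\big),\quad w_t=\theta_t^2+v_t .$$
Then $U_{t+1}=(I+\theta_tA_t)U_t$, and (2) gives
$$\mathbb E_t[\theta_tA_t]=-h_t\Delta_t,\qquad \mathbb E_t\theta_t^2\le v_t,\qquad h_t\|\Delta_t\|_*\le\sqrt{v_t}. \tag{7}$$

For $u<t\le T$, we have $\tau_t-\tau_u\ge h_u\int_0^{t-u}T^{-x/T}dx$. The integrand is decreasing, so
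$$\tau_t-\tau_u\ge\frac{h_u(t-u)}{2\ell},\qquad 1+\tau_T-\tau_u\ge\frac{h_uT}{\ell},\qquad \tau_T\ge\frac{C_1\ell^2}{2\mu}. \tag{8}$$

Outside an event of probability $5\delta/8$, we have $\sigma_{\min}(V^\dagger G)\ge\sqrt p/\chi$ and $\max_{i,j}|G_{ij}|^2\le\ell$. We assume both, so $\operatorname{Tr}X_0\le\alpha\ell$.

The abbreviation "w.h.p." means outside an event of probability $e^{-C\ell}$, where $C$ can be made as large as needed by enlarging the other constants. We use $e^{O(\ell)}$ such events, so the total failure probability is at most $\delta$.

**A stopping time.** Let $t_*$ be the first $t$ at which
$$\sum_{u<t}w_u>\zeta^2/\chi^2\qquad\text{or}\qquad\operatorname{Tr}X_t>4\ell,$$
and let $t_*=T$ if there is none. For $u<t_*$ we have $|\theta_u|\le\eta(1+4\ell)$. Thus $w_u\lesssim\zeta^4/\chi^2$ for every outcome of round $u$. Consequently
$$\sum_{u<t_*}w_u\le2\zeta^2/\chi^2,\qquad \operatorname{Tr}X_t\le8\ell\quad(t\le t_*). \tag{9}$$

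Call a seminorm $N$ *admissible* if $N(Z)=\|\mathcal T(Z)\|$ for a fixed linear map $\mathcal T$ into matrices with at most $e^{C\ell^2}$ rows and columns. The Frobenius norm is admissible by vectorization. A maximum of $e^{O(\ell^2)}$ operator norms of linear images is admissible by forming a block-diagonal matrix.

The next lemma is a self-normalized inequality of a known type [25, 26].

**Lemma 1.** *Let $N$ be admissible and let $u$ range over a fixed interval. Let $Z_u$ be $\mathcal F_{u+1}$-measurable, and let $\mathcal E_u\in\mathcal F_u$ be contained in $\{u<t_*\}$. Suppose that $N(Z_u)\le c_u\sqrt{w_u}$ on $\mathcal E_u$, for fixed positive numbers $c_u$ whose ratios are at most $e^{C\ell}$. Then w.h.p., if all the $\mathcal E_u$ occur,*
$$N\Big(\sum_u(Z_u-\mathbb E_uZ_u)\Big)^2\lesssim\sum_uc_u^2w_u .$$

*Proof.* Let $\xi_u$ be the Hermitian dilation of $1_{\mathcal E_u}\mathcal T(Z_u-\mathbb E_uZ_u)$, and put $b_u=3c_u\sqrt{w_u}\,1_{\mathcal E_u}$. Since $\mathbb E_uw_u\le2v_u$, we have $\|\xi_u\|\le b_u$ and $\mathbb E_ub_u^2\le2b_u^2$.

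The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Hence, for $\beta>0$,
$$\mathbb E_u\exp\big(\beta\xi_u-\tfrac12\beta^2b_u^2I\big)\preceq\exp\big(\tfrac12\beta^2\mathbb E_ub_u^2\big)I .$$
By the Golden–Thompson inequality,
$$\operatorname{Tr}\exp\Big(\beta\sum\xi_u\Big)\,\exp\Big(-\tfrac12\beta^2\sum(b_u^2+\mathbb E_ub_u^2)\Big)$$
is a supermartingale. Markov's inequality gives, w.h.p.,
$$\Big\|\sum\xi_u\Big\|\le C\ell^2/\beta+\tfrac32\beta\sum b_u^2 .$$
For $u<t_*$ we have $e^{-C\ell}\le\eta_u^2\nu^2\le w_u\le1$. So the best $\beta$ is within a factor two of one of $O(\ell)$ fixed values. A union bound over these values finishes the proof. ∎

For a fixed $b>0$, call the terms $Z_u$ *$b$-small in $N$* if, on $\mathcal E_u$,
$$N(Z_u)\lesssim b\chi\sqrt{w_u}\qquad\text{and}\qquad N(\mathbb E_uZ_u)\lesssim b\chi^2v_u .$$
By Lemma 1 and (9), their sum has seminorm $\lesssim b\zeta$. In particular, w.h.p.,
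$$N\Big(\sum_uZ_u\Big)\le b/10\qquad\text{if all the }\mathcal E_u\text{ occur}. \tag{10}$$
In the inductions below, $\mathcal E_u$ is the event that $u<t_*$ and that the induction hypothesis holds through time $u$.

### 4.2 Key lemmas

We first show that the trace condition never stops the process.

**Lemma 2.** *W.h.p., $\operatorname{Tr}X_t\le4\ell$ for all $t\le t_*$.*

*Proof.* Fix $t$. For $u\le t$ put
$$\sigma_u=\frac1{16\ell}+\tau_t-\tau_u,\qquad g_u(x)=\frac{x}{1+2\sigma_ux}.$$
On $[0,\infty)$, the function $g=g_{u+1}$ is concave and satisfies
$$0\le g'\le1,\qquad xg'(x)\le\frac1{8\sigma_{u+1}},\qquad g(x)-g_u(x)\le2h_ux^2g'(x).$$
Concavity of $X\mapsto\operatorname{Tr}g(X)$ gives
$$\operatorname{Tr}g(X_{u+1})\le\operatorname{Tr}g(X_u)+2\theta_u\operatorname{Tr}\big(X_ug'(X_u)A_u\big)+\theta_u^2\operatorname{Tr}X_u .$$
The middle term has conditional mean $2h_u\operatorname{Tr}\big(X_ug'(X_u)(\rho-X_u)\big)$. Its negative part cancels the bound on $g-g_u$. Since $\operatorname{Tr}\rho=1$,
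$$\operatorname{Tr}g_{u+1}(X_{u+1})\le\operatorname{Tr}g_u(X_u)+\frac{h_u}{4\sigma_{u+1}}+Z_u .$$
Here $Z_u$ is the centered middle term plus $\theta_u^2\operatorname{Tr}X_u$, which is $1$-small.

As $h_u\le\sigma_t$, we have $\sum_uh_u/(4\sigma_{u+1})\le\frac12\log(\sigma_0/\sigma_t)\le\ell/2$. So (10) gives $\operatorname{Tr}g_t(X_t)\le2\ell$. Finally, $\|X_t\|\le8\ell$ implies $g_t(X_t)\succeq X_t/2$. ∎

Call $X\succeq0$ *$s$-regular* if $\operatorname{Tr}X\le8\ell$ and
$$X+S_\sigma\succeq(c_0/\sigma)I\qquad\text{for all }0<\sigma\le s,$$
where $c_0$ is the absolute constant produced by the next lemma. The matrix $S_\sigma$ is negligible on eigenvalues far above $1/\sigma$. Regularity therefore says that $X$ has picked up those eigenvectors.

**Lemma 3 (Escape from the random start).** *There is an absolute constant $C_0\ge2$ such that, w.h.p., every $X_t$ with $t\le t_*$ is $s$-regular for*
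$$s=\min\Big\{\frac{\tau_t}{C_0\ell},\ \frac1{2\lambda_{r+1}}\Big\}.$$

*Proof.* Fix $k\le r$ with $\lambda_k>0$ and $\lambda_k\ge2\lambda_{r+1}$. We take a union bound over $k$ at the end.

*Step 1: a norm on which the updates act boundedly.* Put $K_u=(I-h_u\rho)^{-1}$ and
$$D_{u,t}=(I-\Pi_k)\prod_{u\le j<t}(1-h_j\lambda_k)K_j,\qquad \widehat D_{u,t}=\prod_{u\le j<t}\frac{I-h_j\Lambda_k}{1-h_j\lambda_k}.$$
Both are contractions, and
$$\|(I-\Pi_r)D_{u,t}\|\le e^{-\lambda_k(\tau_t-\tau_u)/2}.$$
Let $\mathcal H$ consist of $\mathbb W$ and all the $D_{u,t}$. For a matrix $Y$ with $d=2^n$ rows, define
$$\|Y\|_\circ=\max\Big\{2^{-n}\|Y\|,\ \max_{0\le j<n}\ \max_{H_1,\dots,H_j\in\mathcal H}2^{-j}\|V^\dagger H_1\cdots H_jY\|\Big\}.$$
The maximum has $e^{O(\ell^2)}$ terms, so this norm is admissible. For $H\in\mathcal H$ and any matrix $F$, the definition gives
$$\|V^\dagger Y\|\le\|Y\|_\circ\le\|Y\|\le d\|Y\|_\circ,\qquad \|HY\|_\circ\le2\|Y\|_\circ,\qquad \|YF\|_\circ\le\|Y\|_\circ\|F\|.$$

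Let
$$\Xi_u=(I+\theta_uA_u)(I+h_u\Delta_u)-I .$$
By (7), $\mathbb E_u\Xi_u=-h_u^2\Delta_u^2$. Also by (7), $h_u\Delta_u$ is a combination of Pauli matrices whose coefficients have absolute sum at most $\sqrt{v_u}$. Hence, for $u<t_*$ and every $Y$,
$$\|\Xi_uY\|_\circ\le5\sqrt{w_u}\,\|Y\|_\circ,\qquad \|(\mathbb E_u\Xi_u)Y\|_\circ\le4v_u\|Y\|_\circ . \tag{11}$$
The same bounds hold in operator norm.

*Step 2: removing the nonlinear drift.* Since $I+h_u\Delta_u=K_u^{-1}+h_uX_u$,
$$(I+\Xi_u)K_uU_u=U_{u+1}\big(I+h_uU_u^\dagger K_uU_u\big). \tag{12}$$
So the column space of $U_u$ is moved by $(I+\Xi_u)K_u$. This is a power step for $\rho$, followed by a perturbation whose mean is of second order.

We follow a $k$-dimensional part of this column space. Let $Q_0$ consist of the first $k$ columns of the pseudoinverse of $V^\dagger U_0$, and put $W_0=U_0Q_0$. The Gaussian bound of Section 2, applied to each term of the maximum, gives $\|G\|_\circ\le C\ell\sqrt p$ w.h.p. Therefore
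$$V^\dagger W_0=V^\dagger V_k,\qquad \|Q_0\|^2\le d\chi^2/\alpha,\qquad \|W_0\|_\circ\le m:=C\ell\chi .$$
Define recursively
$$W_u'=K_uW_u(I-h_u\Lambda_k),\qquad M_u=V_k^\dagger\Xi_uW_u',\qquad W_{u+1}=(I+\Xi_u)W_u'(I+M_u)^{-1}.$$
Step 3 shows that the inverse exists. By construction, $V_k^\dagger W_u=V_k^\dagger W_u'=I$.

*Step 3: bounds on $W_t$.* We prove by induction that, for $t\le t_*$,
$$\|W_t\|_\circ\le6m,\qquad \|V^\dagger W_t\|\le2,\qquad \|W_t\|\le b_t:=4+2dm\,e^{-\lambda_k\tau_t/2}. \tag{13}$$
These bounds hold at $t=0$. Suppose that they hold at $u<t_*$, and let $N$ be any of the three seminorms in (13). We have
$$W_u'=V_k+D_{u,u+1}(W_u-V_k)\widehat D_{u,u+1}$$
and $N(V_k)\le1\le N(W_u)$. Hence $N(W_u')\le5N(W_u)$. By (11),
$$\|V^\dagger\Xi_uW_u'\|\lesssim\chi\sqrt{w_u},\qquad \|\mathbb E_uV^\dagger\Xi_uW_u'\|\lesssim\chi v_u .$$
The same bounds hold for $M_u$. In particular $\|M_u\|\le1/2$.

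The increment $B_u=W_{u+1}-W_u'$ satisfies
$$B_u=(\Xi_uW_u'-W_u'M_u)(I+M_u)^{-1}=\Xi_uW_u'-W_u'M_u-B_uM_u .$$
These two expressions give, respectively,
$$N(B_u)\lesssim\chi\sqrt{w_u}\,N(W_u),\qquad N(\mathbb E_uB_u)\lesssim\chi^2v_u\,N(W_u). \tag{14}$$
Since $\Pi_kB_u=0$, unrolling the recursion yields
$$W_t=V_k+D_{0,t}(W_0-V_k)\widehat D_{0,t}+\sum_{u<t}D_{u+1,t}B_u\widehat D_{u+1,t}.$$
We apply (10) three times.

- In $\|\cdot\|_\circ$ the summands are $m$-small. Thus $\|W_t\|_\circ\le1+2(m+1)+m/10\le6m$.
- After multiplication by $V^\dagger$, the initial term vanishes and the summands are $1$-small. Thus $\|V^\dagger W_t\|\le2$.
- After multiplication by $I-\Pi_r$, the summands are $b_t$-small in operator norm, because $b_ue^{-\lambda_k(\tau_t-\tau_{u+1})/2}\le2b_t$. Thus $\|W_t\|\le2+dm\,e^{-\lambda_k\tau_t/2}+b_t/10\le b_t$.

This proves (13).

*Step 4: bounds on the coefficients.* By (12), $W_t=U_tQ_t$, where
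$$Q_{u+1}=\big(Q_u+h_uU_u^\dagger K_uW_u\big)F_u,\qquad F_u=(I-h_u\Lambda_k)(I+M_u)^{-1}.$$
Using $U_uQ_u=W_u$, $\|K_u\|\le2$ and $4h_u\|X_u\|\le1$, we obtain
$$Q_{u+1}^\dagger Q_{u+1}\preceq F_u^\dagger\big(Q_u^\dagger Q_u+5h_ub_u^2I\big)F_u .$$
The normalized products $P_{u,t}=F_u\cdots F_{t-1}\big/\prod_{u\le j<t}(1-h_j\lambda_k)$ satisfy
$$P_{u,t}=\widehat D_{u,t}+\sum_{u\le j<t}P_{u,j}\widehat D_{j,j+1}\big[(I+M_j)^{-1}-I\big]\widehat D_{j+1,t}.$$
While $\|P_{u,j}\|\le2$, the summands are $1$-small. Induction on $t$ and (10) therefore give $\|P_{u,t}\|\le2$. It follows that
$$\begin{aligned}\|Q_t\|^2&\le4e^{-2\lambda_k\tau_t}\|Q_0\|^2+20\sum_{u<t}h_ub_u^2e^{-2\lambda_k(\tau_t-\tau_u)}\\&\le\frac{4d\chi^2}{\alpha}e^{-2\lambda_k\tau_t}+\frac{C}{\lambda_k}\big(1+d^2m^2e^{-\lambda_k\tau_t}\big).\end{aligned}$$
By (5), $\chi^2\le T$. So, for a large absolute constant $C_0$,
$$\lambda_k\tau_t\ge C_0\ell\quad\Longrightarrow\quad\|W_t\|\le5\ \text{ and }\ \|Q_t\|^2\le C/\lambda_k . \tag{15}$$

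*Step 5: regularity.* Given $0<\sigma\le s$, let $k$ be the number of eigenvalues that are at least $1/\sigma$. Then $k\le r$ and $S_\sigma\succeq(I-\Pi_k)/(7\sigma)$. This settles the case $k=0$.

If $k\ge1$, then $\lambda_k\ge2\lambda_{r+1}$ and $\lambda_k\tau_t\ge C_0\ell$, so (15) applies. Every vector $x$ satisfies $V_k^\dagger x=W_t^\dagger x-W_t^\dagger(I-\Pi_k)x$. Hence
$$\|x\|\le\|Q_t\|\,\|U_t^\dagger x\|+6\|(I-\Pi_k)x\|.$$
Squaring gives $\|x\|^2\le C\sigma\,x^\dagger(X_t+S_\sigma)x$. ∎

From now on, $C_1=8C_0$. The next lemma shows that the surplus columns stay small. It is needed only for Theorem 3.

**Lemma 4.** *Let $\rho$ have rank $r$, and let $W_t$ be as above with $k=r$. W.h.p., $Z_t=(I-W_tV^\dagger)U_t$ satisfies $\|Z_t\|^2\lesssim d^2\chi^2\alpha$ for all $t\le t_*$.*

*Proof.* We have $V^\dagger Z_u=0$, so $K_uZ_u=Z_u$. The matrix $I-W_{u+1}V^\dagger$ annihilates $(I+\Xi_u)K_uW_u$. Multiplying (12) by this matrix gives
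$$Z_{u+1}=\big[Z_u+(I-W_{u+1}V^\dagger)\Xi_uZ_u\big]\big(I+h_uU_u^\dagger K_uU_u\big)^{-1}.$$
The last factor is a contraction. Let $\widetilde Z_u$ solve the same recursion without it, with $\widetilde Z_0=Z_0$. Then $\|Z_t\|\le\|\widetilde Z_t\|\le d\|\widetilde Z_t\|_\circ$.

Initially $\|Z_0\|_\circ\le b:=2m\sqrt{\alpha\ell}$. The increment of $\widetilde Z_u$ is
$$(I-W_u'V^\dagger)\Xi_u\widetilde Z_u-B_uV^\dagger\Xi_u\widetilde Z_u .$$
By (11), (13) and (14), it is $b$-small in $\|\cdot\|_\circ$ while $\|\widetilde Z_u\|_\circ\le2b$. Induction and (10) give $\|\widetilde Z_t\|_\circ\le2b$. ∎

We turn to the sensitivity of the flow. For $a=1,\frac12,0$, let $\|\cdot\|_{(a)}$ denote the operator, Frobenius and trace norm, respectively.

**Lemma 5 (Sensitivity of the flow).** *Let $X$ be $s$-regular and let $0\le\sigma\le s$.*

*(i) Let $A$ be Hermitian with $\|A\|\le1$, and put $X^\theta=(I+\theta A)X(I+\theta A)$. For $|\theta|\le c$ and $j=1,2$,*
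$$\|\partial_\theta^j\Phi_\sigma(X^\theta)\|_{(a)}\lesssim(1+\sigma)^{-a}.$$

*(ii) The matrix $Y=\Phi_\sigma(X)-\rho$ satisfies*
$$\|Y\|\le\frac C\sigma,\qquad \|Y\|_F^2\lesssim\frac1{1+\sigma},\qquad \|\partial_\sigma^2Y\|_*\lesssim\frac{\|X-\rho\|_*}{(1+\sigma)^2}.$$

*Proof.* By continuity we may assume $\sigma>0$. Write $S=S_\sigma$ and $J=J_\sigma$.

(i) Let $x$ be a unit vector and $x'=(I+\theta A)x$. The triangle inequality gives
$$\sqrt{x^\dagger(X^\theta+S)x}\ge\sqrt{x'^\dagger(X+S)x'}-|\theta|\,\|S\|^{1/2}\ge\tfrac12\sqrt{c_0/\sigma}.$$
So $R=(X^\theta+S)^{-1}$ has norm at most $C\sigma$.

The matrix $\Theta=X^\theta R=I-SR$ satisfies $\|\Theta\|\le C$ and $\|\Theta\|_*\le\|R\|\operatorname{Tr}X^\theta\lesssim\sigma$. Thus $\|\Theta\|\lesssim\min\{1,\sigma\}$, and
$$\|\Theta\|_{(a)}\le\|\Theta\|^a\|\Theta\|_*^{1-a}\lesssim\sigma(1+\sigma)^{-a}.$$
Let $H=A(I+\theta A)^{-1}$, so that $\partial_\theta X^\theta=HX^\theta+X^\theta H$. The $\theta$-derivatives are
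$$R'=-RH\Theta-\Theta^\dagger HR,\qquad H'=-H^2,\qquad \Theta'=-SR' .$$
The first identity gives $\|R'\|_{(a)}\lesssim\sigma^2(1+\sigma)^{-a}$. Differentiating it gives the same bound for $R''$, because $\|H\|$, $\|\Theta\|$ and $\|R\|\|S\|$ are bounded by constants. By (4), $\partial_\theta^j\Phi_\sigma(X^\theta)=-JR^{(j)}J$, and $\|J\|\le1/(2\sigma)$. This proves (i).

(ii) The first formula in (4) gives $\|Y\|\le C/\sigma$. For $0\le j\le2$, we have
$$\|\rho^je^{-\sigma\rho}\|\le C(1+\sigma)^{-j},\qquad \|J\rho^j\|\le C\sigma^{-1}(1+\sigma)^{-j}.$$
The second formula in (4) therefore gives
$$\|\rho^iY\rho^j\|_*\le C(1+\sigma)^{-i-j}\|X-\rho\|_*\qquad(0\le i,j\le2).$$
In particular $\|Y\|_*\lesssim1$. Hence $\|Y\|\lesssim(1+\sigma)^{-1}$ and $\|Y\|_F^2\le\|Y\|\|Y\|_*\lesssim(1+\sigma)^{-1}$.

Equation (1) reads $\partial_\sigma Y=-\rho Y-Y\rho-2Y^2$. So $\partial_\sigma^2Y$ is a fixed linear combination of
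$$\rho^2Y,\quad\rho Y\rho,\quad Y\rho^2,\quad\rho Y^2,\quad Y\rho Y,\quad Y^2\rho,\quad Y^3 .$$
Each of these obeys the claimed bound. ∎

Define the admissible norms
$$N_1=\|\cdot\|,\qquad N_{1/2}=\|\cdot\|_F,\qquad N_0(M)=\max_{A\in\mathbb W}|\operatorname{Tr}(AM)|.$$
They satisfy $N_a\le\|\cdot\|_{(a)}$.

**Lemma 6 (SGD follows the flow).** *W.h.p. the following holds for all $t'\le t\le t_*$ and $a\in\{1,\frac12,0\}$. If $X_u$ is $(\tau_t-\tau_u)$-regular for all $t'\le u<t$, then*
$$N_a\big(X_t-\Phi_{\tau_t-\tau_{t'}}(X_{t'})\big)^2\lesssim\Sigma_a:=\sum_{t'\le u<t}\frac{w_u}{(1+\tau_t-\tau_u)^{2a}} .$$

*Proof.* Fix $t',t$ and put $\sigma_u=\tau_t-\tau_u$. The matrix to be bounded is the sum of the differences $\Phi_{\sigma_{u+1}}(X_{u+1})-\Phi_{\sigma_u}(X_u)$.

Let $\mathcal L_u(H)$ be the derivative of $\Phi_{\sigma_{u+1}}$ at $X_u$ in the direction $HX_u+X_uH$. The vector field (1) at $X_u$ equals $-(\Delta_uX_u+X_u\Delta_u)$. By the semigroup property,
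$$\partial_\sigma\Phi_\sigma(X_u)\big|_{\sigma=\sigma_{u+1}}=-\mathcal L_u(\Delta_u).$$
Expand the first term of the difference in $\theta_u$, and the second in $\sigma$. Lemma 5 and (7) give
$$\Phi_{\sigma_{u+1}}(X_{u+1})-\Phi_{\sigma_u}(X_u)=\mathcal L_u(\theta_uA_u+h_u\Delta_u)+E_u,$$
$$\|E_u\|_{(a)}\lesssim\frac{w_u}{(1+\sigma_u)^a}+\frac{h_u\sqrt{v_u}}{(1+\sigma_u)^2}.$$
The main term is the centered version of $\mathcal L_u(\theta_uA_u)$, whose norm is $\lesssim\sqrt{w_u}(1+\sigma_u)^{-a}$. By Lemma 1, the sum of the main terms has norm $\lesssim\sqrt{\Sigma_a}$.

By Cauchy–Schwarz, the sum of the $E_u$ obeys the same bound, because $\sum_uw_u\le1$ and $\sum_uh_u^2(1+\sigma_u)^{-2}\le1$. ∎

The last lemma compares the observed squared residuals with their conditional means. Put $\omega_u=w_u/\eta_u^2$.

**Lemma 7.** *W.h.p., for every nonempty interval $\mathcal I\subseteq[0,t_*)$,*
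$$\sum_{u\in\mathcal I}\omega_u\lesssim\frac1d\sum_{u\in\mathcal I}\|\Delta_u\|_F^2+\max_{u\in\mathcal I}N_0(\Delta_u)^2+T\nu^2 .$$

*Proof.* W.h.p., $z_u^2\le C\ell\nu^2$ for all $u$. It remains to bound the sum of the $\operatorname{Tr}(A_u\Delta_u)^2$. For $b=2^j\nu^2$ with $0\le j\le C\ell$, put
$$x_u=b^{-1}\operatorname{Tr}(A_u\Delta_u)^2\,1\{N_0(\Delta_u)^2\le b\}\in[0,1].$$
By (2), $\mathbb E_ue^{x_u}\le\exp\big(2\|\Delta_u\|_F^2/(db)\big)$. So, w.h.p., for all $\mathcal I$ and $j$,
$$b\sum_{u\in\mathcal I}x_u\le\frac2d\sum_{u\in\mathcal I}\|\Delta_u\|_F^2+C\ell b .$$
Take the least $b$ that is at least $\max_{u\in\mathcal I}N_0(\Delta_u)^2$. It exists by (6) and (9). ∎

### 4.3 Proof of Theorem 2

We first show that $t_*=T$. For $t\le t_*$ put
$$s_t=\min\Big\{\frac{\tau_t}{2C_0\ell},\frac1{2\mu}\Big\},$$
and let $t'$ be the least index with $\tau_t-\tau_{t'}\le s_t$. Then $\tau_t-\tau_{t'}\ge s_t-\frac14$ and $\tau_{t'}\ge\tau_t/2$. By Lemma 3, every $X_u$ with $t'\le u\le t$ is $s_t$-regular. Lemmas 5(ii) and 6 give
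$$\|\Delta_t\|_F^2\lesssim\frac1{1+\tau_t}+\mu+\sum_{u<t}\frac{\eta_u^2\omega_u}{1+\tau_t-\tau_u}. \tag{16}$$
By (8) and (5),
$$\frac1d\sum_{t<T}\Big(\frac1{1+\tau_t}+\mu\Big)\lesssim\frac1\eta,\qquad \frac1d\sum_{t:\,u<t\le T}\frac{\eta_u^2}{1+\tau_t-\tau_u}\lesssim\eta . \tag{17}$$

Let $\Omega=\sum_{u<t_*}\omega_u$. Sum (16) over $t<t_*$ and apply Lemma 7, using $N_0(\Delta_u)\lesssim1$. This gives
$$\Omega\lesssim1/\eta+T\nu^2+\eta\,\Omega .$$
Since $\eta\lesssim\zeta^4$, the last term can be absorbed on the left. By (6),
$$\Omega\lesssim1/\eta+T\nu^2,\qquad \sum_{u<t_*}w_u\le\eta^2\Omega\lesssim\zeta^4/\chi^2. \tag{18}$$
For large $C_\star$, the last bound is below $\zeta^2/\chi^2$. Together with Lemma 2, this shows that neither stopping condition holds at $t_*$. Hence $t_*=T$. So far we have used only the hypotheses common to both theorems.

Now take $t=T$. By (8), $s_T=1/(2\mu)$, so $\tau_T-\tau_{t'}\ge1/(4\mu)$. Also by (8),
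$$\frac{w_u}{(1+\tau_T-\tau_u)^2}\le\Big(\frac{\ell d}{T}\Big)^2\omega_u . \tag{19}$$
Lemmas 5(ii) and 6, with $a=1$, give
$$\|\Delta_T\|\le C\mu+\ell^C\frac dT\sqrt\Omega .$$
Since $d/T\le\mu\eta$, (18) shows that the second term is $\lesssim\zeta^2\mu$. It is therefore at most $\mu$. As $\mu=\epsilon$, the theorem follows. ∎

### 4.4 Proof of Theorem 3

By Section 4.3, $t_*=T$ and (18) holds. Put $s=\ell/\mu$, so that $\tau_T\ge4C_0\ell s$ by (8).

Consider any $t$ with $\tau_t\ge\tau_T/2$. Let $t'$ be the least index with $\sigma:=\tau_t-\tau_{t'}\le s$. Then $\sigma\mu\ge\ell-1$ and $\tau_{t'}\ge C_0\ell s$. Hence every $X_u$ with $u\ge t'$ is $s$-regular, and $\|W_{t'}\|\le5$ by (15).

*The flow has negligible error.* Let $Y=\Phi_\sigma(X_{t'})-\rho$. The nonzero eigenvalues of $\rho$ are at least $\mu$, so
$$\|\Pi_rS_\sigma\|\le\|\Pi_rJ_\sigma\|\le Ce^{-\ell}\le C\alpha .$$
The first formula in (4) then gives $\|\Pi_rY\|\le C\alpha$.

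By (3), the remaining block of $Y$ is $(I-\Pi_r)BB^\dagger(I-\Pi_r)$, where
$$B=U_{t'}\big(I+U_{t'}^\dagger S_\sigma^{-1}U_{t'}\big)^{-1/2}.$$
Since $\|S_\sigma^{-1/2}B\|\le1$, we have $\|V^\dagger B\|^2\le C\alpha$. The decomposition $U_{t'}=W_{t'}V^\dagger U_{t'}+Z_{t'}$ and Lemma 4 give $\|B\|^2\lesssim d^2\chi^2\alpha$. Hence
$$\|Y\|_*\lesssim d^3\chi^2\alpha\le\chi^2\epsilon/T\le\zeta^4\epsilon/d .$$
By (6), it follows that
$$\|Y\|_*\le\min\{\nu,\epsilon/2\}. \tag{20}$$

*The residuals decay geometrically.* Let $t_j$ be the first index with $\tau_{t_j}\ge\tau_T/2+js$. It exists for all $j\le\lceil2\ell\rceil+1$. Put $\Omega_j=\sum_{t_j\le u<T}\omega_u$.

If $t\ge t_{j+1}$, then $t'\ge t_j$. Lemma 6 and (20) give
$$\|\Delta_t\|_F^2\lesssim\nu^2+\sum_{t_j\le u<t}\frac{\eta_u^2\omega_u}{1+\tau_t-\tau_u},\qquad N_0(\Delta_t)^2\lesssim\nu^2+\eta^2\Omega_j .$$
Lemma 7 and (17) now yield $\Omega_{j+1}\lesssim\eta\,\Omega_j+T\nu^2$. Thus
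$$\Omega_{j+1}\le e^{-1}\Omega_j+\ell^CT\nu^2 .$$
By (18), $\Omega_0\lesssim T+T\nu^2$. Moreover $\nu^2\ge\epsilon^2/d\ge\alpha^2\ge e^{-2\ell}$. So $\Omega_j\lesssim T\nu^2$ for $j=\lceil2\ell\rceil$.

Finally, apply Lemma 6 at $t=T$ with $a=1$. By (19) and (20),
$$\|\Delta_T\|\le\frac\epsilon2+\ell^C\frac dT\sqrt{T\nu^2}\le\frac\epsilon2+\ell^C\zeta^2\epsilon\le\epsilon .\qquad∎$$

### 4.5 Proof of Proposition 1

*Observables.* Let $k$ be a power of two with $1/(8\epsilon)<k\le1/(4\epsilon)$, and write $d/k=2^j$. For $b\in\{0,1\}$, consider
$$\rho_b=|b\rangle\langle b|\otimes|0\rangle\langle0|^{\otimes(j-1)}\otimes I_k/k .$$
These states are at operator-norm distance $1/k\ge4\epsilon$. Their expectation values differ on exactly $d/(2k)$ Pauli observables. The probability that any of these is drawn is at most $T/(2kd)\le4\epsilon T/d$.

If none is drawn, the data have the same law under both states. So the two success probabilities sum to at most $1+4\epsilon T/d$, which forces $T\ge d/(12\epsilon)$.

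*Copies.* Choose $e^{cd}$ unit vectors $\phi_i$ whose projectors are at pairwise operator-norm distance at least $1/2$. Put
$$\rho_i=(1-5\epsilon)I/d+5\epsilon\,\phi_i\phi_i^\dagger .$$
An estimate with error at most $\epsilon$ identifies $i$.

A sign with mean $x$ has relative entropy at most $x^2$ from a fair sign. By (2), the data under $\rho_i$ therefore have relative entropy at most $25\epsilon^2LT/d$ from the data under $I/d$. Fano's inequality gives $LT\ge cd^2/\epsilon^2$. ∎
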